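\documentclass[letterpaper,10pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Equilibria of Chinese Auctions with Non-Additive Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a Chinese auction, the players divide lottery tickets among several items, and each item is awarded by a separate draw. With continuous budgets, a pure Nash equilibrium is known to exist if the players are risk neutral, their valuations are additive, and every item is valued by two of them. We extend this theorem to \emph{Euclidean} valuations, a class that contains gross substitutes, coverage functions, and mild complements. We assume that, however the items are allocated, each one is wanted by a player who does not hold it.

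For strictly increasing valuations we also prove a converse. With costly tickets, every non-Euclidean valuation leads to an auction without a pure equilibrium against one additive opponent. With given tickets, the same holds after one independent item is added. Finally, we determine the continuous, strictly increasing utility functions for total winnings under which the theorem for given tickets remains true. Up to an additive constant, they are exactly the functions $e^{\theta s}b(s)$, where $\theta\ge 0$ and $b$ is a Bernstein function.
\end{abstract}

\section{Introduction}
A Chinese auction offers several prizes at once, each with its own basket. The participants spread their tickets over the baskets, and one ticket drawn from each basket decides who takes that prize. A participant thus goes home with a random bundle, whose worth need not be the sum of its parts. Two bicycles are rarely twice as good as one, a camera makes a lens more useful, and a cautious player prefers a likely small win to an unlikely large one. We ask which of these preferences are compatible with the existence of a pure Nash equilibrium.

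A single basket is the lottery contest of Tullock \cite{Tullock}, for which risk aversion has been studied, for example, by Cornes and Hartley \cite{CH}. Simultaneous lotteries with budgets go back to Friedman \cite{Friedman}. Kim, Kim, and Kim \cite{KKK} analyze two players with asymmetric values, while Xu, Zenou, and Zhou \cite{XZZ} and Deng et al.\ \cite{Deng} prove existence for networks of contests. In these multi-prize models, the prizes enter the payoff additively.

Non-additive payoffs have mostly been studied for two players who care about the number of battles won. Kuang, Lu, and Zhu \cite{KLZ} prove existence and uniqueness in the constant-sum game where one side needs a given number of wins, and give a counterexample for weighted majority. Fan, Kuang, and Lu \cite{FKL} consider costly effort on identical battles, and find the largest Tullock exponent that guarantees a pure equilibrium for all symmetric count-dependent divisions of a prize. These results neither contain ours nor follow from them.

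The work closest to ours is by Br\^anzei, Forero, Larson, and Miltersen \cite{BFLM}. Their main theorem gives a pure equilibrium for additive, strictly positive valuations and arbitrary continuous budgets, and they prove the analogous result for costly tickets. Feldman, Lai, and Zhang \cite{FLZ} study the same game with budgets as a market for divisible resources, and need only that each item is valued by two players. For divisible resources, Zhang \cite{Zhang} and Br\^anzei, Gkatzelis, and Mehta \cite{BGM} also consider utilities that are concave in the shares received. This does not cover any further lottery, since the expected value of a random bundle is multilinear in the winning probabilities, and so is concave in them only when the valuation is additive.

We call a valuation \emph{Euclidean} if, starting from any bundle, the gains from one or two more items can be drawn as squared distances. The class contains all gross substitutes valuations and is closed under sums and Bernstein transformations. For given tickets we also allow \emph{tilted} Euclidean valuations, in which each item multiplies the value of the bundle by a factor of at least one. All our results concern continuous budgets.
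\begin{itemize}
\item A pure equilibrium exists for tilted Euclidean valuations with given tickets (Theorem \ref{thm:main}), and for Euclidean valuations with costly tickets (Theorem \ref{thm:costly}). We assume a competition condition which, for additive valuations, is exactly that of \cite{FLZ}. The existence theorems of \cite{BFLM,FLZ} just described are thus special cases.
\item With costly tickets, a strictly increasing valuation admits a pure equilibrium against every strictly positive additive opponent if and only if it is Euclidean (Theorems \ref{thm:costly} and \ref{thm:costlyconverse}). With given tickets, the converse holds once an independent item is added (Theorem \ref{thm:converse}); we do not claim it without that item.
\item With given tickets, we characterize the continuous, strictly increasing utility functions for total winnings that preserve the main theorem of \cite{BFLM} (Theorem \ref{thm:risk}). For example, $\sqrt{s}$, $\log(1+s)$, and $e^s-1$ preserve it, while $\tanh s$ and $s^2$ do not.
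\item Submodular valuations need not admit a pure equilibrium. With given tickets and the competition condition, they admit one in which each player gets a $1-1/e$ fraction of his best response payoff (Theorem \ref{thm:submodular}).
\end{itemize}

Our Hessian computation adapts the analysis of Poisson rounding by Dughmi, Roughgarden, and Yan \cite{DRY}, which already implies the concavity that we need for sums of matroid rank functions. The lottery rule doubles the diagonal of their discrete Hessian, and this leaves room for complements. The auctioneer's ticket appears in \cite{BFLM}, and passing to a limit of such perturbed games is the method of \cite{FLZ}. Our converses are maximal domain results in the spirit of Gul and Stacchetti \cite{GS}.

\section{The Model}
There are players $N=\{1,\ldots,n\}$, with $n\ge2$, and items $M=\{1,\ldots,m\}$. Player $i$ has a \emph{valuation} $v_i:2^M\to\mathbb{R}$, which is nondecreasing and satisfies $v_i(\emptyset)=0$. We write $S+j$ for $S\cup\{j\}$ and $v(j\mid S)=v(S+j)-v(S)$, so that $v(j\mid S)=0$ for $j\in S$. A valuation is \emph{strictly increasing} if $v(j\mid S)>0$ whenever $j\notin S$.

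Player $i$ puts weight $x_{i,j}\ge0$ in basket $j$. The auctioneer may add a ticket of weight $\Delta_j$, and keeps the item if that ticket is drawn. Unless stated otherwise, $\Delta_j=0$. Let $X_j=\Delta_j+\sum_i x_{i,j}$. Player $i$ wins item $j$ with probability $x_{i,j}/X_j$, and nobody wins it if $X_j=0$. The draws are independent. If $R_i$ is the random bundle won by $i$, then his expected utility is
\[
u_i(x)=\E[v_i(R_i)].
\]
As in \cite{BFLM}, we distinguish two settings:
\begin{itemize}
\item \textit{Given tickets}: Player $i$ has a budget $w_i>0$ and must satisfy $\sum_j x_{i,j}=w_i$. His payoff is $\pi_i=u_i$.
\item \textit{Costly tickets}: Player $i$ chooses any $x_i\ge0$. His payoff is $\pi_i=u_i-\sum_jx_{i,j}$.
\end{itemize}
For $\alpha\in(0,1]$, a profile $x$ is an \emph{$\alpha$-equilibrium} if $\pi_i(x)\ge\alpha\,\pi_i(y,x_{-i})$ for each player $i$ and each of his strategies $y$. A pure Nash equilibrium is a $1$-equilibrium.

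\begin{definition}
An auction is \emph{competitive} if for all pairwise disjoint bundles $S_1,\ldots,S_n$ and every item $j$, some player $i$ has $v_i(j\mid S_i)>0$.
\end{definition}

For additive valuations, this says that every item has positive value for at least two players. The condition holds whenever two of the valuations are strictly increasing. It also holds if $n>m$ and $v_i(\{j\})>0$ for all $i,j$, since then some $S_i$ is empty. It cannot simply be dropped, even in the additive case \cite{BFLM}.

For a valuation $v$ and a bundle $S$, define the symmetric $m\times m$ matrix $A^S$ by
\[
A^S_{jk}=\begin{cases}
2\,v(j\mid S) & \text{if } j=k,\\
v(S+j)+v(S+k)-v(S+j+k)-v(S) & \text{if } j\ne k.
\end{cases}
\]
The rows and columns indexed by $S$ are zero.

\begin{definition}
A valuation is \emph{Euclidean} if $A^S$ is positive semidefinite for every $S\subseteq M$. It is \emph{tilted Euclidean} if it has the form $v(S)=h(S)\prod_{j\in S}\tau_j$, where $h$ is Euclidean and all $\tau_j\ge1$.
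\end{definition}

Reading $A^S/2$ as a Gram matrix, $v$ is Euclidean exactly when for every $S$ there are vectors $p_j$ such that
\[
v(S+j)-v(S)=\|p_j\|^2,\qquad v(S+j+k)-v(S)=\|p_j-p_k\|^2\quad(j\neq k).
\]
Independent items correspond to right angles, substitutes to acute angles, and complements to obtuse angles.

A \emph{Bernstein function}, normalized here to vanish at zero, is a finite function on $[0,\infty)$ of the form
\begin{equation}\label{eq:bernstein}
b(s)=\beta s+\int_{(0,\infty)}(1-e^{-ts})\,d\mu(t),
\end{equation}
where $\beta\ge0$ and $\mu$ is a nonnegative measure. Standard examples are $1-e^{-s}$, $\log(1+s)$, and $s^\gamma$ for $0<\gamma\le1$.

\begin{proposition}\label{prop:examples}
The following valuations are Euclidean:
\begin{enumerate}[(a)]
\item gross substitutes valuations, including additive and unit-demand ones;
\item nonnegative combinations of Euclidean valuations, including coverage functions;
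\item $b\circ v$, where $v$ is Euclidean and $b$ is a Bernstein function;
\item $v(S)=\sum_{j\in S}d_j+\sum_{\{j,k\}\subseteq S}d_{jk}$, where the synergies $d_{jk}=d_{kj}\geq 0$ between distinct items satisfy $\sum_{k\ne j}d_{jk}\le2d_j$ for all $j$.
\end{enumerate}
\end{proposition}

Section \ref{sec:given} treats given tickets. We prove existence in Section \ref{sec:existence}, turn to valuations outside the class in Section \ref{sec:outside}, and characterize risk attitudes in Section \ref{sec:risk}. Section \ref{sec:costly} treats costly tickets. Proposition \ref{prop:examples} and Lemma \ref{lem:derivatives} are proved in the appendix.

\section{Given Tickets}\label{sec:given}
Here each player has a fixed budget to spend. The lemmas also cover costly tickets, for use in Section \ref{sec:costly}.

\subsection{Euclidean Valuations}\label{sec:existence}
Consider a player with valuation $v$ who faces total weight $a_j>0$ in each basket $j$. If he bids $y\ge0$, then his bundle $R$ contains $j$ with probability $y_j/X_j$, where $X_j=a_j+y_j$. Let $U(y)=U_{v,a}(y)=\E[v(R)]$.

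\begin{lemma}\label{lem:derivatives}
For all items $j,k$, possibly equal,
\[
\partial_jU=\frac{\E[v(j\mid R)]}{X_j},\qquad
\partial_j\partial_kU=-\frac{\E[A^R_{jk}]}{X_jX_k}.
\]
\end{lemma}

\begin{lemma}\label{lem:concave}
If $v$ is Euclidean, then $U_{v,a}$ is concave. If $v$ is tilted Euclidean, then $U_{v,a}$ is quasi-concave.
\end{lemma}
\begin{proof}
In the first case $\E[A^R]$ is positive semidefinite, and Lemma \ref{lem:derivatives} applies. Now let $v(S)=h(S)\prod_{j\in S}\tau_j$ and $a'_j=a_j/\tau_j$. Then
\[
U_{v,a}(y)=\frac{\sum_S h(S)\prod_{j\in S}\tau_jy_j\prod_{j\notin S}a_j}{\prod_j(a_j+y_j)}
=U_{h,a'}(y)\prod_{j=1}^m\left(1+\frac{(\tau_j-1)y_j}{a_j+y_j}\right).
\]
The $m+1$ factors are nonnegative and concave. Their geometric mean is therefore concave, and so their product is quasi-concave.
\end{proof}

We use the following classical result; see \cite{Reny}.

\begin{theorem}[Debreu, Fan, Glicksberg]\label{thm:DFG}
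A game with finitely many players has a pure Nash equilibrium if every strategy set is a nonempty, compact, convex set in a finite-dimensional space, and every payoff is jointly continuous and quasi-concave in the player's own strategy.
\end{theorem}

\begin{corollary}\label{cor:auctioneer}
If $\Delta_j>0$ for all $j$, then Chinese auctions with tilted Euclidean valuations and given continuous budgets have a pure Nash equilibrium.
\end{corollary}
\begin{proof}
The payoffs are continuous because $X_j\ge\Delta_j$, and quasi-concave by Lemma \ref{lem:concave}.
\end{proof}

The next lemma removes the auctioneer's tickets.

\begin{lemma}\label{lem:limit}
Consider a competitive auction with given or costly tickets. For $K\in\mathbb{N}$, let $u_i^K$ be the expected utilities when all $\Delta_j=1/K$, and let $x^K$ be an $\alpha$-equilibrium of that game. Suppose that the sequence $(x^K)$ is bounded and that, for some constant $C$,
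\[
\frac{\partial u_i^K}{\partial x_{i,j}}(x^K)\le C\qquad\text{for all } i,j,K.
\]
Then the auction without the auctioneer's tickets has an $\alpha$-equilibrium.
\end{lemma}
\begin{proof}
Pass to a subsequence along which $x^K\to x^*$ and each winning probability $x_{i,j}^K/X_j^K$ converges to some $\bar\sigma_{i,j}$. Consider the lottery that independently gives each item $j$ to player $i$ with probability $\bar\sigma_{i,j}$, and to the auctioneer otherwise. Let $(S_1,\ldots,S_n)$ be an outcome that has probability $p>0$.

Fix an item $j$, and choose a player $i$ with $v_i(j\mid S_i)>0$. Let $R_i^K$ be his bundle at $x^K$. By Lemma \ref{lem:derivatives},
\[
C\sum_{k\in N}x^*_{k,j}=\lim_K CX_j^K\ge\lim_K\E[v_i(j\mid R_i^K)]\ge p\,v_i(j\mid S_i)>0.
\]
Hence no basket is empty at $x^*$, and $u_i^K(x^K)\to u_i(x^*)$ for every player $i$.

If a strategy $y$ of player $i$ is positive in every coordinate, then also $u_i^K(y,x^K_{-i})\to u_i(y,x^*_{-i})$. Costs are continuous, so $\pi_i(x^*)\ge\alpha\,\pi_i(y,x^*_{-i})$.

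An arbitrary strategy $y$ is a limit of positive strategies $y^r$. The winning probabilities of $i$ at $(y^r,x^*_{-i})$ converge to those at $(y,x^*_{-i})$, except in baskets that are empty at the latter profile, where they equal $1$ instead of $0$. Since $v_i$ is nondecreasing, $\lim_r\pi_i(y^r,x^*_{-i})\ge\pi_i(y,x^*_{-i})$. Thus the equilibrium inequality holds for $y$ as well.
\end{proof}

This brings us to our main existence theorem.

\begin{theorem}\label{thm:main}
Competitive Chinese auctions with asymmetric tilted Euclidean valuations and arbitrary given continuous budgets have a pure Nash equilibrium.
\end{theorem}
\begin{proof}
By Corollary \ref{cor:auctioneer}, there is an equilibrium $x=x^K$ when all $\Delta_j=1/K$. Let $U$ be the utility of player $i$ as a function of his own bids. He does not gain by moving towards the strategy that puts all of $w_i$ on item $j$. Therefore, by Lemma \ref{lem:derivatives},
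\[
w_i\,\partial_jU(x_i)\le\sum_{k=1}^m x_{i,k}\,\partial_kU(x_i)=\sum_{k=1}^m\frac{x_{i,k}}{X_k}\,\E[v_i(k\mid R_i)]\le m\,v_i(M).
\]
The bound does not depend on $K$, so Lemma \ref{lem:limit} applies with $\alpha=1$.
\end{proof}

\subsection{Non-Euclidean Valuations}\label{sec:outside}
A failure of concavity does not by itself rule out an equilibrium. We show that one additive opponent can force every candidate equilibrium into the region where concavity fails.

A \emph{duel} is a two player auction in which player $1$ has a strictly increasing valuation $v$, and player $2$ has an additive valuation with item values $c_j>0$. Every duel is competitive. Let $L_0>0$ and $L_1$ be the smallest and largest of the numbers $v(j\mid S)$ with $j\notin S$. At a profile with positive bids, let $R$ be the bundle of player $1$, and put
\[
\sigma_j=\Pr[j\in R],\qquad q_j=1-\sigma_j,\qquad F_j=\E[v(j\mid R)]/q_j\in[L_0,L_1].
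\]

\begin{lemma}\label{lem:duel}
In a pure Nash equilibrium of a duel, all the bids are positive, and there are $\lambda,\rho>0$ such that
\begin{equation}\label{eq:odds}
X_j=\frac{q_jF_j}{\lambda},\qquad \frac{\sigma_j}{q_j}=\rho\,\frac{F_j}{c_j}\qquad\text{for all } j.
\end{equation}
With given tickets, $z^\top\E[A^R]z\ge0$ for every $z$ such that $\sum_jz_jq_jF_j=0$. With costly tickets, this inequality holds for every $z$, and $\lambda=\rho=1$.
\end{lemma}
\begin{proof}
If basket $j$ were empty, player $2$ could gain $c_j$ with an arbitrarily small bid, at an arbitrarily small loss. If only one player bid on $j$, he could halve that bid and still win the item. With costly tickets this saves money. With given tickets, he can move the freed weight to a basket used by his opponent, which strictly raises his utility. Hence all the bids are positive.

The first order conditions are $q_jF_j/X_j=\lambda$ and $c_j\sigma_j/X_j=\lambda'$ for all $j$, where $\lambda=\lambda'=1$ with costly tickets. They give (\ref{eq:odds}) with $\rho=\lambda'/\lambda$.

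By Lemma \ref{lem:derivatives}, the second derivative of the payoff of player $1$ in the direction $(X_jz_j)_j$ is $-z^\top\E[A^R]z$. It must be nonpositive whenever the direction is feasible. With costly tickets, every direction is feasible. With given tickets, we need $\sum_jX_jz_j=0$, that is, $\sum_jz_jq_jF_j=0$.
\end{proof}

Adding an \emph{independent item} of value $B>0$ to $v$ gives the valuation $v^B$ on $M\cup\{0\}$ defined by $v^B(S)=v(S)$ and $v^B(S+0)=v(S)+B$ for $S\subseteq M$.

\begin{theorem}\label{thm:converse}
Let $v$ be strictly increasing and not Euclidean. For all sufficiently large $B$, there is a duel with given budgets $w_1=w_2=1$ in which player $1$ has valuation $v^B$ and no pure Nash equilibrium exists.
\end{theorem}
\begin{proof}
Throughout the proof, $A^S$, $L_0$, and $L_1$ refer to $v$. Choose $S\subseteq M$ and $z\in\mathbb{R}^m$ with $z^\top A^Sz=-2\gamma<0$. The matrix $\E[A^{R\cap M}]$ is continuous in $(\sigma_j)_{j\in M}$ and equals $A^S$ at the indicator vector of $S$. So there is $\varepsilon\in(0,1)$ such that $z^\top\E[A^{R\cap M}]z\le-\gamma$ whenever
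\begin{equation}\label{eq:near}
\frac{\sigma_j}{q_j}\ge\frac{L_0}{2\varepsilon}\ \text{ for } j\in S,\qquad
\frac{\sigma_j}{q_j}\le2L_1\varepsilon\ \text{ for } j\in M\setminus S.
\end{equation}
Set $c_j=\varepsilon$ on $S$, $c_j=1/\varepsilon$ on $M\setminus S$, and $c_0=B$. Suppose that there is a pure equilibrium. Then $F_j\in[L_0,L_1]$ for $j\in M$, while $F_0=B$, so (\ref{eq:odds}) gives $\sigma_0/q_0=\rho$.

We first bound $\rho$. The budgets are equal, so $\sum_{j=0}^m(\sigma_j-q_j)X_j=0$. By (\ref{eq:odds}),
\begin{equation}\label{eq:balance}
\sum_{j=0}^m(\sigma_j-q_j)\,q_jF_j=0.
\end{equation}
In particular, some item has $\sigma_j\le q_j$. For that item, (\ref{eq:odds}) yields $\rho\le c_j/F_j\le T$, where $T=\max\{1,1/(\varepsilon L_0)\}$ does not depend on $B$. Thus $q_0\ge1/(1+T)$, and (\ref{eq:balance}) implies
\[
|\sigma_0-q_0|\le\frac{mL_1(1+T)}{B}.
\]
For large $B$ this is at most $1/3$. Then $q_0\in[1/3,2/3]$ and $\rho\in[1/2,2]$, so (\ref{eq:near}) follows from (\ref{eq:odds}).

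Extend $z$ by the coordinate $z_0=-\sum_{j\in M}z_jq_jF_j/(q_0B)$, so that $\sum_{j=0}^mz_jq_jF_j=0$. In the matrices of $v^B$, the off-diagonal entries of row $0$ vanish, and its diagonal entry has expectation $2q_0B$. The quadratic form of Lemma \ref{lem:duel} therefore equals
\[
z^\top\E[A^{R\cap M}]z+2q_0Bz_0^2\le-\gamma+\frac{6L_1^2}{B}\Big(\sum_{j\in M}|z_j|\Big)^2,
\]
where the first term involves only the coordinates in $M$. This is negative for large $B$, a contradiction.
\end{proof}

Adding an independent item keeps a valuation Euclidean. Hence, among strictly increasing valuations, the Euclidean ones form the largest class that contains the additive ones, is closed under this operation, and guarantees a pure equilibrium. In particular, diminishing marginal values are not enough.

\begin{corollary}\label{cor:submodular}
There is a Chinese auction with two players, ten items, equal given continuous budgets, and strictly increasing submodular valuations that has no pure Nash equilibrium.
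\end{corollary}
\begin{proof}
Take seven items of size $d_j=1$ and two items of size $d_j=2$. The valuation
\[
v(S)=\min\Big\{2,\sum_{j\in S}d_j\Big\}+\frac{|S|}{10}
\]
is strictly increasing and submodular, and so is $v^B$. The off-diagonal entries of $A^\emptyset$ are $0$ for two small items, $2$ for the two large items, and $1$ for a mixed pair. The diagonal entries are $2d_j+\frac15$. Let $z_j=1$ on the small items and $z_j=-1$ on the large ones. Then $z^\top A^\emptyset z=(22+\frac95)+4-28=-\frac15$, and Theorem \ref{thm:converse} applies.
\end{proof}

Approximate equilibria do exist for submodular valuations. The proof uses the weighted gradient of Zhang et al.\ \cite{ZDCHY}, a continuous form of the local search of Filmus and Ward \cite{FW}. We do not know whether the constant is optimal.

\begin{theorem}\label{thm:submodular}
Competitive Chinese auctions with submodular valuations and given continuous budgets have a $(1-1/e)$-equilibrium.
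\end{theorem}
\begin{proof}
Let all $\Delta_j=1/K$. For a profile $x$, let $U$ be the utility of player $i$ against $x_{-i}$, and put
\[
G_i(x)=\int_0^1e^{r-1}\,\nabla U(rx_i)\,dr.
\]
The map that projects each $x_i+G_i(x)$ onto the strategy set of $i$ is continuous, so it has a fixed point $x$ by Brouwer's theorem. At this point $\langle G_i(x),y\rangle\le\langle G_i(x),x_i\rangle$ for all $i$ and all strategies $y$.

Submodularity makes all the entries of every $A^S$ nonnegative. By Lemma \ref{lem:derivatives}, $\nabla U$ is then nonnegative and nonincreasing in every coordinate. Hence
\[
U(y)\le U(rx_i+y)\le U(rx_i)+\langle\nabla U(rx_i),y\rangle .
\]
Let $I=\int_0^1e^{r-1}U(rx_i)\,dr\ge0$. Integrating the last inequality against $e^{r-1}$, and evaluating $\langle G_i(x),x_i\rangle$ by parts, we get
\[
(1-1/e)\,U(y)-I\le\langle G_i(x),y\rangle\le\langle G_i(x),x_i\rangle=U(x_i)-I.
\]
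Thus $x$ is a $(1-1/e)$-equilibrium. If $y$ puts all of $w_i$ on item $j$, then also $(1-1/e)\,w_i\,\partial_jU(x_i)\le\langle G_i(x),y\rangle\le v_i(M)$. Lemma \ref{lem:limit} completes the proof.
\end{proof}

\subsection{Risk Attitudes}\label{sec:risk}
We return to item values $v_{i,j}\ge0$, as in \cite{BFLM}, and drop only risk neutrality. A \emph{utility function} is a continuous, strictly increasing function $g$ on $[0,\infty)$ with $g(0)=0$. A player with utility function $g_i$ has the valuation
\[
v_i(S)=g_i\Big(\sum_{j\in S}v_{i,j}\Big).
\]
We call $g$ \emph{tilted Bernstein} if $g(s)=e^{\theta s}b(s)$ for some $\theta\ge0$ and some Bernstein function $b$. We need the following representation theorem \cite[Section 4.4]{BCR}.

\begin{theorem}[see Berg, Christensen, and Ressel]\label{thm:BCR}
A continuous function $b:[0,\infty)\to[0,\infty)$ with $b(0)=0$ has the form (\ref{eq:bernstein}) if and only if
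$\sum_{k,l}\xi_k\xi_l\,b(s_k+s_l)\le0$
for all $s_1,\ldots,s_r\ge0$ and all reals $\xi_1,\ldots,\xi_r$ with sum zero.
\end{theorem}

\begin{theorem}\label{thm:risk}
Chinese auctions with given continuous budgets have a pure Nash equilibrium if each player's utility function is tilted Bernstein and each item has positive value for at least two players.

Conversely, let $g$ be a utility function that is not tilted Bernstein. Then some auction with given continuous budgets and strictly positive values, between a player with utility function $g$ and a risk neutral player, has no pure Nash equilibrium.
\end{theorem}
\begin{proof}
If $g_i(s)=e^{\theta s}b(s)$, then $v_i$ is tilted Euclidean by Proposition \ref{prop:examples}, with $\tau_j=e^{\theta v_{i,j}}$. The auction is competitive because the $g_i$ are strictly increasing. The first claim thus follows from Theorem \ref{thm:main}.

For the converse, suppose that all the two player auctions in the statement have a pure equilibrium. We show that $g$ is tilted Bernstein.

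\emph{Step 1: a small budget.} Fix positive item values $d_j$, and let $v(S)=g(\sum_{j\in S}d_j)$. Consider an equilibrium of the duel with all $c_j=1$, $w_1=\varepsilon$, and $w_2=1$. Some item has $\sigma_j/q_j=x_{1,j}/x_{2,j}\le\varepsilon$. By (\ref{eq:odds}), every item has $\sigma_j/q_j\le\varepsilon L_1/L_0$. As $\varepsilon\to0$, we therefore have $\E[A^R]\to A^\emptyset$ and $q_jF_j\to g(d_j)>0$. A vector orthogonal to $(g(d_j))_j$ is the limit of its projections onto the hyperplanes orthogonal to $(q_jF_j)_j$. So Lemma \ref{lem:duel} gives
\begin{equation}\label{eq:empty}
\sum_jz_j\,g(d_j)=0\quad\Longrightarrow\quad z^\top A^\emptyset z\ge0.
\end{equation}

\emph{Step 2: many copies.} Fix $s_1,\ldots,s_r>0$ and reals $\xi_l$ with $\sum_l\xi_lg(s_l)=0$. For each $l$, take $K$ items of value $s_l$, and set $z_j=\xi_l/K$ on these items. For all items $j,j'$,
\[
A^\emptyset_{jj'}=g(d_j)+g(d_{j'})-g(d_j+d_{j'})+\mathbf{1}[j=j']\,g(2d_j).
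\]
The first two terms contribute zero to the quadratic form. By (\ref{eq:empty}),
\[
0\le-\sum_{k,l}\xi_k\xi_l\,g(s_k+s_l)+\frac1K\sum_l\xi_l^2\,g(2s_l).
\]
Let $K\to\infty$. It follows that, for any positive $s_1,\ldots,s_r$, the matrix $H=(g(s_k+s_l))_{k,l}$ is negative semidefinite on a hyperplane. Hence it is not positive definite on any two-dimensional subspace.

\emph{Step 3: removing the exponential.} For $r=2$, the matrix $H$ has a positive diagonal and is not positive definite, so $g(2s_1)g(2s_2)\le g(s_1+s_2)^2$. By continuity, $\log g$ is concave on $(0,\infty)$. It is also increasing, so its slopes decrease to a limit $\theta\ge0$. Define $b(s)=e^{-\theta s}g(s)$. Then
\begin{equation}\label{eq:flat}
\lim_{s\to\infty}\frac{b(s+d)}{b(s)}=1\qquad\text{for every } d>0.
\end{equation}

Append a point $s_{r+1}=s>0$ to $s_1,\ldots,s_r$. The matrix $(b(s_k+s_l))_{k,l\le r+1}$ is congruent to the corresponding $H$ by a diagonal matrix, so it too is not positive definite on any two-dimensional subspace. Its last diagonal entry is $b(2s)>0$. Its quadratic form is therefore nonpositive on the vectors that are orthogonal, with respect to this form, to the last coordinate vector. For $\eta\in\mathbb{R}^r$, this says that
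\begin{equation}\label{eq:orth}
\sum_{l\le r}\eta_l\,b(s_l+s)=0\quad\Longrightarrow\quad\sum_{k,l\le r}\eta_k\eta_l\,b(s_k+s_l)\le0.
\end{equation}

Now let $\xi\in\mathbb{R}^r$ be any vector with $\sum_l\xi_l=0$. The numbers $\eta_l=\xi_l\,b(s)/b(s_l+s)$ satisfy the hypothesis of (\ref{eq:orth}), and by (\ref{eq:flat}) they tend to $\xi_l$ as $s\to\infty$. Thus $\sum_{k,l}\xi_k\xi_l\,b(s_k+s_l)\le0$. By continuity, this remains true when some of the $s_l$ are zero. By Theorem \ref{thm:BCR}, $b$ is a Bernstein function.
\end{proof}

The tilted Bernstein functions include the risk averse utilities listed after (\ref{eq:bernstein}), and also the risk loving utility $e^s-1=e^s(1-e^{-s})$. Since Bernstein functions are nondecreasing, a tilted Bernstein utility of at most polynomial growth has $\theta=0$. By (\ref{eq:bernstein}), it is then concave and has a convex derivative. This excludes $s^\gamma$ for every $\gamma>1$, as well as the concave function $\tanh s$.

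\section{Costly Tickets}\label{sec:costly}
When the players pay for their tickets, the Euclidean condition is exact for strictly increasing valuations, and the converse needs no additional item.

\begin{theorem}\label{thm:costly}
Competitive Chinese auctions with asymmetric Euclidean valuations and costly continuous tickets have a pure Nash equilibrium.
\end{theorem}
\begin{proof}
Let all $\Delta_j=1/K$, and restrict player $i$ to the box $[0,v_i(M)]^m$. The payoffs are continuous, and by Lemma \ref{lem:concave} each is concave in the player's own bids. Theorem \ref{thm:DFG} gives an equilibrium $x^K$. A strategy outside the box has negative payoff, while bidding nothing has payoff zero. So $x^K$ is also an equilibrium without the restriction. In particular, $\partial u_i^K/\partial x_{i,j}\le1$ at $x^K$, and Lemma \ref{lem:limit} applies.
\end{proof}

\begin{theorem}\label{thm:costlyconverse}
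Let $v$ be strictly increasing and not Euclidean. There is a duel with costly continuous tickets, on the same items, in which player $1$ has valuation $v$ and no pure Nash equilibrium exists.
\end{theorem}
\begin{proof}
Choose $S$, $z$, $\gamma$, and $\varepsilon$ as in the proof of Theorem \ref{thm:converse}. Set $c_j=\varepsilon$ on $S$ and $c_j=1/\varepsilon$ on $M\setminus S$. In a pure equilibrium, (\ref{eq:odds}) would hold with $\rho=1$, which implies (\ref{eq:near}). Then $z^\top\E[A^R]z\le-\gamma<0$, contradicting Lemma \ref{lem:duel}.
\end{proof}

\appendix
\section{Appendix}

\begin{proof}[Proof of Proposition \ref{prop:examples}]
Fix $S$. It suffices to consider the rows and columns outside $S$.

(a) Reijnierse, van Gellekom, and Potters \cite{RGP} show that a gross substitutes valuation satisfies $A^S_{jk}\ge0$ for distinct $j,k\notin S$, and $A^S_{jk}\ge\min\{A^S_{jl},A^S_{kl}\}$ for distinct $j,k,l\notin S$. The resulting tree structure is well known \cite{HM}, and we apply the block argument of \cite{DRY} at each of its levels.

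Let $P$ be $A^S$ with its diagonal halved. For $j\ne k$, we have $P_{jk}=v(j\mid S)-v(j\mid S+k)\le P_{jj}$. Hence, for each $t>0$, the relation $P_{jk}\ge t$ is symmetric and transitive. Its $0/1$ matrix $P^t$ is block diagonal, with blocks of all ones or all zeros, and so it is positive semidefinite. The same then holds for $P=\int_0^\infty P^t\,dt$, and for $A^S$, which exceeds $P$ by a nonnegative diagonal matrix.

(b) The matrix $A^S$ is linear in $v$. A coverage function is a nonnegative combination of the unit-demand valuations $S\mapsto\mathbf{1}[S\cap T\ne\emptyset]$.

(c) This is an instance of Schoenberg's theorem on transforms of Euclidean distances \cite{Schoenberg}; we include the short computation. By (\ref{eq:bernstein}) and linearity, it suffices to take $b(s)=1-e^{-ts}$. Let $\tilde A^S$ be the matrix of $b\circ v$, and let $r_j=e^{-t\,v(j\mid S)}$. Both for $j\ne k$ and for $j=k$,
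\[
e^{t\,v(S)}\tilde A^S_{jk}=1-r_j-r_k+r_jr_ke^{tA^S_{jk}}
=(1-r_j)(1-r_k)+r_jr_k\sum_{p\ge1}\frac{(tA^S_{jk})^p}{p!}.
\]
Entrywise powers of a positive semidefinite matrix are positive semidefinite by the Schur product theorem. Hence $\tilde A^S$ is positive semidefinite.

(d) We have $A^S_{jj}\ge2d_j$ and $A^S_{jk}=-d_{jk}$ for $j\neq k$. Thus $A^S$ is diagonally dominant with a nonnegative diagonal, and so it is positive semidefinite.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:derivatives}]
Let $\sigma_j=y_j/X_j$ and $q_j=1-\sigma_j$. Then $U=\Phi(\sigma)$, where
\[
\Phi(\sigma)=\sum_{S\subseteq M}v(S)\prod_{j\in S}\sigma_j\prod_{j\notin S}q_j .
\]
Write partial derivatives of $\Phi$ as subscripts. Since $\Phi$ is multilinear, $\Phi_{jj}=0$. The derivative $\Phi_j$ is the expectation of $v(j\mid R)$ conditioned on $j\notin R$. For $j\ne k$, the derivative $\Phi_{jk}$ is the expectation of $-A^R_{jk}$ conditioned on $j,k\notin R$. Both random variables vanish outside the respective events, so
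\[
q_j\Phi_j=\E[v(j\mid R)],\qquad q_jq_k\Phi_{jk}=-\E[A^R_{jk}].
\]
Moreover, $d\sigma_j/dy_j=q_j/X_j$ and $d^2\sigma_j/dy_j^2=-2q_j/X_j^2$. By the chain rule,
\[
\partial_jU=\frac{q_j\Phi_j}{X_j},\qquad
\partial_j^2U=-\frac{2q_j\Phi_j}{X_j^2},\qquad
\partial_j\partial_kU=\frac{q_jq_k\Phi_{jk}}{X_jX_k}\quad(j\ne k).
\]
Since $A^R_{jj}=2v(j\mid R)$, these are the claimed formulas.
\end{proof}

\end{document}
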